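# Robust Learning from Hereditary Information Is All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaufmann and Stephan studied learning in the limit from an oracle which describes the class to be learned, where one machine has to succeed with every admissible description. They found that predictors suffice to learn all recursive functions while martingales never help. The present work proves a dichotomy for every *hereditary* type of information, that is, every type for which a description of a class also describes its subclasses. Either the type is useless relative to every oracle, or there is an oracle $Y$ relative to which it suffices to learn all $Y$-recursive functions. No definability assumption is needed.

The dichotomy follows from a join theorem for learning problems. For every unlearnable class $S$ there is a hyperimmune-free set $G$ such that one fixed algorithm turns $G$ and any learner for $S$ into a function dominating all recursive functions. So information which never yields domination never helps.

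This gives sharp thresholds. A predictor is worth exactly a bound on the growth of the functions in the class. It becomes useless once it may abstain at an unbounded rate, however slow. A martingale helps only if it must stay within a constant factor of the greatest possible capital.

## 1 Introduction

In Gold's model [8] a learner reads the values $f(0), f(1), \ldots$ of a recursive function and has to converge to a program for $f$. Kaufmann and Stephan [11] gave the learner an oracle describing the class from which $f$ is drawn, and asked for *robust* success, that is, success with every oracle of the specified type. They examined lists, predictors, classifiers, martingales and the members of a degree. Each of their learners for the class REC of all recursive functions first obtains a dominating function or, equivalently, decides totality in the limit.

This raises a question about all possible types of information. Could some type help in an essentially different way, without having the power to yield domination? For hereditary types the answer given here is no, provided that side oracles are admitted. Three lines of earlier work are relevant.

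The first concerns single oracles. Adleman and Blum [1] showed that REC is learnable with oracle $A$ iff $A$ is high. Slaman and Solovay [17] showed that a nonrecursive $A$ is useless iff it has 1-generic degree below the halting problem $K$; see also [6]. Kummer and Stephan [12] found a rich hierarchy between these extremes. Theorem 2.3 shows that anything which helps at all is lifted to the top by a hyperimmune-free set.

The second concerns join theorems. Posner and Robinson [16] proved that for every nonrecursive $A$ there is a $G$ with $G' \leq_T A \oplus G$. Downey, Greenberg, Harrison-Trainor, Patey and Turetsky [4] used constructions of this kind to show that several weakness properties of problems coincide when they are required relative to all oracles. The theorem of Posner and Robinson starts from one set, and $G$ depends on that set. Here one $G$ and one algorithm must serve uncountably many learners, which compute no common nonrecursive set. The proof keeps their idea of retracing a construction stage by stage. It combines this idea with the perfect trees of Miller and Martin [15] and with the result of Freivalds and Wiehagen [7] that an upper bound on a program suffices for learning.

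The third concerns statements which hold on a cone of Turing degrees. Slaman and Steel [18] classified order-preserving Borel functions above the identity in this way, and found none strictly between the identity and the jump. Harrison-Trainor and Akbari [9] used cones in computable PAC learning. Section 4 gives the dichotomy in this form.

The notation is standard. The prefix of $f$ of length $n$ is $f[n]$, the prefix relation is $\preceq$, and $\lambda$ is the empty string. Sets are identified with their characteristic functions. $\mathrm{REC}^X$ is the class of total functions in the acceptable numbering $\varphi^X_0, \varphi^X_1, \ldots$. A function $d$ *dominates* a class if every $f$ in it satisfies $f(n) \leq d(n)$ for almost all $n$. By Martin [13], an oracle $B \geq_T X$ computes a function dominating $\mathrm{REC}^X$ iff $X'' \leq_T B'$. For $X = \emptyset$ such a $B$ is called *high*. A set $G$ is *hyperimmune-free relative to $X$* if every function in $\mathrm{REC}^{X \oplus G}$ is dominated by one in $\mathrm{REC}^X$. Reference to $X$ is omitted when $X = \emptyset$. A hyperimmune-free set is never high.

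The central notions follow, each with the results concerning it.

**Learners:** A learner is a total, not necessarily recursive, function $L$ from strings to numbers. It learns $S \subseteq \mathrm{REC}^X$ relative to $X$ if, for every $f \in S$, the values $L(f[n])$ converge to some $e$ with $\varphi^X_e = f$. $\mathrm{Ex}^X$ consists of the classes with an $X$-recursive learner. Gold's theorem [8] relativizes to $\mathrm{REC}^X \notin \mathrm{Ex}^X$. As usual, $\mathrm{Ex}[O]$ refers to $O$-recursive learners whose programs use no oracle. By delaying mind changes, learning machines can be taken to be total for every oracle [6].

**Types of Information:** A type $I$ assigns to every countable class $T$ of total functions a nonempty set $I(T)$ of function oracles, the *descriptions* of $T$. A class $S \subseteq \mathrm{REC}^X$ is in $\mathrm{Ex}^X[I]$ if there is one machine $M$ such that $M^{X \oplus O}$ learns $S$ relative to $X$ for all $O \in I(S)$. The type *helps* relative to $X$ if $\mathrm{Ex}^X[I] \neq \mathrm{Ex}^X$, and is *useless* relative to $X$ otherwise. It *yields domination* relative to $X$ if one machine computes, from $X$ and any description of $\mathrm{REC}^X$, a total function dominating $\mathrm{REC}^X$.

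**Hereditary Types:** A type is hereditary if $T \subseteq U$ implies $I(U) \subseteq I(T)$. This covers every specification of the form "the oracle stands in relation $R$ to each function in the class", whatever $R$ is, and every specification which ignores the class. Theorem 3.1 states that a hereditary type either is useless relative to all sets or yields domination relative to some set.

**Predictors and Bounds:** A predictor for $T$ is a total function $P$ such that every $f \in T$ satisfies $P(f[n]) = f(n)$ for almost all $n$. A bound for $T$ is a function dominating $T$. It is shown that $\mathrm{Ex}[\mathrm{Predictor}] = \mathrm{Ex}[\mathrm{Bound}]$, and that any unbounded allowance of abstentions makes predictors useless.

**Martingales:** As in [11], a martingale $m$ takes positive rational values and has $m(\lambda) = 1$. At each string $\sigma$ it stakes some $q$ with $0 \leq q < m(\sigma)$ on one value $a$, so that $m(\sigma a) = m(\sigma) + q$ and $m(\sigma b) = m(\sigma) - q$ for $b \neq a$. Kaufmann and Stephan proved that martingales with unbounded capital on the class are useless. It is shown that this remains true when capital of order $2^{n - r(n)}$ is demanded, for any unbounded nondecreasing $r$.

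## 2 Unlearnable Classes

Two known facts are needed. Their proofs are included because uniformity matters. Both relativize.

Let $\mu(f)$ be the least program for $f$. A function $b$ from strings to numbers *estimates* $S$ if
$$\mu(f) \leq \sup_n b(f[n]) < \infty \quad \text{for all } f \in S.$$
Every learner for $S$ estimates $S$.

**Fact 2.1** (Freivalds and Wiehagen [7]) *If a recursive function estimates $S$, then $S \in \mathrm{Ex}$.*

**Proof** Let $b$ be the function. On input $f[n]$, let $E$ consist of those $e \leq \max_{m \leq n} b(f[m])$ for which no computation $\varphi_e(x)$ with $x < n$ halts within $n$ steps with a value other than $f(x)$. Output a program, depending only on $E$, which runs the programs in $E$ in parallel and returns the first value found. For $f \in S$ the set $E$ stabilizes. Its final value contains $\mu(f)$ and only programs for restrictions of $f$, so the final program computes $f$. ∎

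**Fact 2.2** (Martin [13], Adleman and Blum [1]) *(a) Suppose that $t(e,s) \in \{0,1\}$ converges in $s$ to $1$ if $\varphi^Y_e$ is total and to $0$ otherwise. Then a function dominating $\mathrm{REC}^Y$ can be computed uniformly from $t$ and $Y$.*

*(b) A learner for $\mathrm{REC}^Y$ relative to $Y$ can be computed uniformly from $Y$ and any $d$ dominating $\mathrm{REC}^Y$.*

**Proof** (a) Let $d(n)$ be the least $s \geq n$ such that, for each $e \leq n$, either $t(e,s) = 0$ or $\varphi^Y_e(n)$ halts within $s$ steps with a value at most $s$. Such an $s$ exists. If $\varphi^Y_e$ is total, then for almost all $n$ only the second alternative is available for $e$.

(b) On input $f[n]$, output the least $e \leq n$ such that $\varphi^Y_e(x) = f(x)$ within $d(n)$ steps for all $x < n$. Output $0$ if there is none. The least program for $f$ passes this test for almost all $n$, and each smaller program passes it only finitely often. ∎

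The join theorem is the main result.

**Theorem 2.3** *There is an oracle machine $\Psi$ with the following property. For every set $X$ and every class $S \subseteq \mathrm{REC}^X$ with $S \notin \mathrm{Ex}^X$ there is a set $G$ such that*

*(a) $G$ is hyperimmune-free relative to $X$;*

*(b) whenever $L$ learns $S$ relative to $X$, the function $\Psi^{X \oplus G \oplus L}$ is total and dominates $\mathrm{REC}^{X \oplus G}$.*

Stage $e$ of the construction writes a function $g_e \in S$ into $G$ and decides whether $\varphi^G_e$ is total. Since $S$ is unlearnable, $g_e$ can be chosen so that, if $\varphi^G_e$ can be made partial at all, this can be done by a choice whose code is below $\mu(g_e)$. Any learner for $S$ gives an upper bound on $\mu(g_e)$. It thereby reduces the question of totality to finitely many halting questions.

**Proof** The proof is written for $X = \emptyset$. In general, $X$ is supplied as an additional oracle to every computation and program below.

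An *embedding* is a total recursive one-one operator $\Theta$ from sets to sets. Its range is compact. Furthermore $Z$ can be computed from $\Theta(Z)$, uniformly in an index for $\Theta$. To find $Z(k)$, search for an $l > k$ such that all binary strings of length $l$ whose output after $l$ steps is compatible with $\Theta(Z)$ agree at $k$. The string $Z[l]$ is always among these. The search ends by König's Lemma, because $\Theta$ is one-one.

Fix a recursive enumeration $(\alpha_n, x_n)$ of $\{0,1\}^* \times \mathbb{N}$. The construction produces embeddings $\Theta_0, \Theta_1, \ldots$ together with indices for them. It starts with a fixed index for the identity.

**Choice of $g_e$.** For a total function $g$ and a set $H$ write
$$\Theta_e(g,H) = \Theta_e(\mathrm{graph}(g) \oplus H).$$
Say that $n$ *blocks* $g$ at stage $e$ if
$$\varphi_e^{\Theta_e(g,H)}(x_n) \text{ diverges for every } H \succeq \alpha_n.$$
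Let $n_e(g)$ be the least number which blocks $g$, and $\infty$ if there is none.

Say that a string $\sigma$ *refutes* $n$ if $n < |\sigma|$ and there is a binary $\gamma \succeq \alpha_n$ of length at most $|\sigma|$ such that the displayed computation, including the simulation of $\Theta_e$, halts within $|\sigma|$ steps with all queries to $g$ answered from $\sigma$ and all queries to $H$ answered from $\gamma$. This relation is decidable, uniformly in $e$ and the index of $\Theta_e$. It persists when $\sigma$ is extended. A number $n$ blocks $g$ iff no prefix of $g$ refutes $n$.

Let $b_e(\sigma)$ be the least number not refuted by $\sigma$. Then $b_e$ is recursive and
$$\sup_s b_e(g[s]) = n_e(g) \quad \text{for every } g.$$
Since $S \notin \mathrm{Ex}$, Fact 2.1 shows that $b_e$ does not estimate $S$. So there is a $g_e \in S$ with
$$n_e(g_e) < \mu(g_e) \quad \text{or} \quad n_e(g_e) = \infty.$$
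Fix such a $g_e$ and a program $j$ for it.

**Definition of $\Theta_{e+1}$.** An embedding $T$ is defined according to the two cases, and then
$$\Theta_{e+1}(Z) = \Theta_e(g_e, T(Z)).$$

(I) $n = n_e(g_e) < \mu(g_e)$. Let $T(Z) = \alpha_n 0^j 1 Z$. Then $\varphi^B_e(x_n)$ diverges for every $B$ in the range of $\Theta_{e+1}$.

(II) $n_e(g_e) = \infty$. Let $T(\lambda) = 0^j 1$. For $a \in \{0,1\}$, let $T(\beta a)$ be the first binary string $\gamma \succeq T(\beta)a$ found such that $\varphi_e^{\Theta_e(g_e,H)}(|\beta|)$ halts with all queries to $H$ answered from $\gamma$. Such a $\gamma$ exists since the number of the pair $(T(\beta)a, |\beta|)$ does not block $g_e$. The search is effective since $g_e = \varphi_j$. Let $T(Z)$ be the union of the strings $T(Z[k])$. As $T(\beta 0)$ and $T(\beta 1)$ are incomparable, $T$ is an embedding. For every $B$ in the range of $\Theta_{e+1}$ the function $\varphi^B_e$ is total, and $\varphi^B_e(x)$ is one of the values computed from the strings $T(\beta)$ with $|\beta| = x+1$.

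The index of $\Theta_{e+1}$ is obtained by a fixed recursive procedure from $e$, the index of $\Theta_e$, the case, the program $j$ and, in case (I), the number $n$.

The ranges of the $\Theta_e$ form a descending sequence of nonempty compact sets. Let $G$ belong to all of them. Then $\varphi^G_e$ is total iff case (II) occurs at stage $e$. In that case the maximum of the values just mentioned is a recursive bound for $\varphi^G_e$. This proves (a).

**Decoding.** Let $L$ be any learner for $S$. The following procedure with oracle $(G \oplus L)'$ recovers the construction. Assume that the index of $\Theta_e$ has been found.

1. The preimage of $G$ under $\Theta_e$ is $\mathrm{graph}(g_e) \oplus H$, where $H$ is in the range of the embedding $T$ of stage $e$. Inverting $\Theta_e$ gives programs which compute $g_e$ and $H$ from $G$.

2. Find $k = \sup_s L(g_e[s])$ by asking, for $k = 0, 1, \ldots$, whether $L$ ever outputs a number above $k$ on $g_e$. These questions are $\Sigma_1$ in $G \oplus L$. Since $L$ learns $g_e$, the search ends and $k \geq \mu(g_e)$.

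3. For each $n \leq k$ ask whether $n$ blocks $g_e$. These questions are $\Pi_1$ in $G$. In case (I) one has $n_e(g_e) < k$, so the least such $n$ is $n_e(g_e)$. In case (II) there is no such $n$. Thus the case is determined.

4. Read $j$ from $H$. The block $0^j 1$ follows $\alpha_n$ in case (I) and stands at the beginning in case (II). Compute the index of $\Theta_{e+1}$.

This procedure decides for each $e$ whether $\varphi^G_e$ is total, and its program does not depend on $S$, $G$ or $L$. Let $t(e,s)$ be its answer for $e$ after $s$ steps when $(G \oplus L)'$ is replaced by the part enumerated within $s$ steps. Let $t(e,s) = 0$ if there is no answer. Then $t$ is uniformly recursive in $G \oplus L$ and converges to the correct answers. Fact 2.2(a) now gives $\Psi$. ∎

In particular, learnability can be characterized by highness alone.

**Theorem 2.4** *A class $S \subseteq \mathrm{REC}$ is in $\mathrm{Ex}$ iff for every hyperimmune-free $G$ it has a learner $L$ such that $L \oplus G$ is not high.*

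**Proof** If $S \in \mathrm{Ex}$, take a recursive learner. Otherwise take $G$ from Theorem 2.3. ∎

## 3 Hereditary Types

For a hereditary type, a description of all functions recursive in an oracle is also a description of any subclass. So the help it gives on one class can be fed into Theorem 2.3.

**Theorem 3.1** *For every hereditary type $I$ exactly one of the following holds.*

*(I) $\mathrm{Ex}^X[I] = \mathrm{Ex}^X$ for every set $X$.*

*(II) There is a set $Y$ such that $I$ yields domination relative to $Y$ and $\mathrm{REC}^Y \in \mathrm{Ex}^Y[I]$.*

*If $I$ helps relative to $X$, then $Y$ can be taken as $X \oplus G$ with $G$ hyperimmune-free relative to $X$.*

**Proof** The alternatives exclude each other since $\mathrm{REC}^Y \notin \mathrm{Ex}^Y$. Suppose that (I) fails, and let $M$ witness $S \in \mathrm{Ex}^X[I]$ for some $S \notin \mathrm{Ex}^X$. Take $G$ from Theorem 2.3 and put $Y = X \oplus G$.

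Let $O \in I(\mathrm{REC}^Y)$. Since $S \subseteq \mathrm{REC}^Y$, heredity gives $O \in I(S)$. So $L = M^{X \oplus O}$ learns $S$ relative to $X$, and $\Psi^{X \oplus G \oplus L}$ dominates $\mathrm{REC}^Y$. This function is computed from $Y$ and $O$ by a machine which does not depend on $O$. Fact 2.2(b) gives $\mathrm{REC}^Y \in \mathrm{Ex}^Y[I]$. ∎

For $X = \emptyset$ the conclusion can be stated with ordinary programs, by applying Fact 2.2(b) without an oracle. If a hereditary type helps for even one class of recursive functions, then REC is robustly learnable from its descriptions together with one fixed hyperimmune-free set. That set alone does not suffice to learn REC.

Neither heredity nor the side oracle can be omitted.

- Let the only description of $T$ be the set of all prefixes of its members. For $\mathrm{REC}^Y$ this set is recursive, so (II) fails. Now consider the class of all $\{0,1\}$-valued recursive functions together with the constant functions with values $x + 2$ for $x \in K$. It is not in Ex, but its description computes $K$ and so permits learning. Thus (I) fails as well.

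- Let $I(T) = \{A\}$ for a fixed set $A$ which is neither high nor recursive in $K$. This type is hereditary and helps by [17], but $\mathrm{REC} \notin \mathrm{Ex}[I]$ by [1].

Theorem 2.3 also gives a criterion for uselessness when the learning machine may depend on the oracle.

**Theorem 3.2** *Let $\mathcal{P}$ be a set of oracles such that for every hyperimmune-free $G$ some $O \in \mathcal{P}$ satisfies $G'' \not\leq_T (O \oplus G)'$. Then $\bigcap_{O \in \mathcal{P}} \mathrm{Ex}[O] = \mathrm{Ex}$.*

**Proof** Suppose that $S$ lies in the intersection but not in Ex, and take $G$ from Theorem 2.3. For every $O \in \mathcal{P}$ the oracle $O \oplus G$ computes a function dominating $\mathrm{REC}^G$. Martin's theorem gives $G'' \leq_T (O \oplus G)'$, contrary to the hypothesis. ∎

So basis theorems become theorems on learning. For every $G$, each nonempty $\Pi^0_1$ class of sets has a member $O$ with $(O \oplus G)' \leq_T G'$ [10]. Likewise each recursive two-colouring of pairs has an infinite homogeneous set $O$ with $(O \oplus G)'' \leq_T G''$ [3]. Both conclusions imply the hypothesis of Theorem 3.2. Hence a class is in Ex if it is learnable from every complete extension of Peano arithmetic, or from every infinite homogeneous set of such a colouring.

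## 4 Cones

A *cone* is a collection $\{X : X \geq_T Z\}$. A type is *Borel* if the relation $O \in I(\{F_0, F_1, \ldots\})$ between oracles $O$ and arrays $F$ is Borel. Under determinacy, the dichotomy for such a type holds at all sufficiently strong oracles simultaneously. Some hypothesis beyond ZFC is needed for this.

**Theorem 4.1** *(a) Assume analytic determinacy. For every Borel hereditary type $I$, either $\mathrm{Ex}^X[I] = \mathrm{Ex}^X$ on a cone or $\mathrm{REC}^X \in \mathrm{Ex}^X[I]$ on a cone.*

*(b) Assume $V = L$. Then there is a Borel hereditary type for which neither holds.*

**Proof** (a) Let $\mathcal{E} = \{X : \mathrm{REC}^X \in \mathrm{Ex}^X[I]\}$. This set is closed under Turing equivalence. It is coanalytic, since an array listing $\mathrm{REC}^X$ is a Borel function of $X$ and the only quantifier over oracles is universal. By Martin's cone theorem [14], analytic determinacy implies that such a set contains a cone or is disjoint from one. In the second case, Theorem 3.1 shows that $I$ is useless throughout that cone.

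(b) Vidnyánszky's theorem [19, Theorem 1.3], which develops a method from [5], is applied to the Borel relation $(A \oplus B)'' \leq_T C$. Under $V = L$ it gives an enumeration $\{B_\xi : \xi < \omega_1\}$ of all sets and a coanalytic collection $\mathcal{C} = \{C_\xi : \xi < \omega_1\}$ such that
$$(A_\xi \oplus B_\xi)'' \leq_T C_\xi,$$
where $A_\xi$ is the join of some enumeration of $\{C_\eta : \eta < \xi\}$.

Fix a closed set of pairs $(C,w)$ whose projection is the complement of $\mathcal{C}$. For such a pair call $w$ a *witness* for $C$. Let $d \oplus H$ describe $T$ iff, for every set $C \in T$, either $d$ dominates $\mathrm{REC}^C$ or $H$ computes a witness for $C$. This type $I$ is Borel and hereditary.

A set $X = C_\xi$ has no witness. So $I$ yields domination relative to $X$, and in particular it helps.

Now let $X = (A_\xi \oplus B_\xi)'$. Every $C_\eta$ with $\eta \geq \xi$ computes $X'$. So all $X$-recursive members of $\mathcal{C}$ are recursive in $A_\xi$. Choose $d \leq_T X$ dominating $\mathrm{REC}^{A_\xi}$. Choose a nonrecursive set $W$ computing witnesses for the countably many $X$-recursive sets outside $\mathcal{C}$. Then $d \oplus (X \oplus H)$ describes $\mathrm{REC}^X$ for every $H$ in the m-degree of $W$ relative to $X$. Kaufmann and Stephan [11, Theorem 2.1] showed that robust learning from an m-degree achieves nothing beyond Ex, and their proof relativizes. Hence $\mathrm{REC}^X \notin \mathrm{Ex}^X[I]$.

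Every cone contains sets $X$ of both kinds. ∎

## 5 Predictors

By [11, Theorem 4.3], $\mathrm{REC} \in \mathrm{Ex}[\mathrm{Predictor}]$. The next theorem shows how little has to be changed to destroy all of this power.

Let $r : \mathbb{N} \to \mathbb{N}$ be nondecreasing and unbounded; it need not be recursive. A total function $P : \mathbb{N}^* \to \mathbb{N} \cup \{?\}$ is an *$r$-predictor* for $T$ if every $f \in T$ satisfies two conditions:

- $P(f[n]) \in \{f(n), ?\}$ for almost all $n$;
- $|\{n < m : P(f[n]) = {?}\}| \leq r(m)$ for almost all $m$.

So $P$ makes finitely many errors on $f$ and abstains as rarely as $r$ prescribes.

**Theorem 5.1** *For every unbounded nondecreasing $r$, $r$-predictors are useless relative to every set.*

By Theorem 3.1 the proof need not consider learners at all. Its compactness argument adapts the one by which Brendle and Shelah [2] add a predictor on an infinite set of positions without adding a dominating function.

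**Proof** The type is hereditary, so it suffices to show that it yields domination relative to no $Y$. Fix $Y$ and a $Y$-recursive operator $\Gamma$ such that $\Gamma^P$ is total for every $r$-predictor $P$ for $\mathrm{REC}^Y$. Enumerate $\mathrm{REC}^Y$ as $f_0, f_1, \ldots$. Put $P_0(\sigma) = f_i(|\sigma|)$ for the least $i$ with $\sigma \preceq f_i$. Then $P_0$ never abstains and errs at most $i$ times on $f_i$.

A *table* is a finite partial function from $\mathbb{N}^*$ to $\mathbb{N} \cup \{?\}$. Let $\Omega = (\mathbb{N} \cup \{\infty\})^{\mathbb{N}}$, the compact product of copies of the one-point compactification of $\mathbb{N}$. Let $\pi$ be a table and $u = (u_1, \ldots, u_k) \in \Omega^k$. A table $\rho \supseteq \pi$ is *safe* for $(\pi,u)$ if the following holds for each $i$:

> Among the prefixes $\sigma$ of $u_i$ in $\mathrm{dom}(\rho) \setminus \mathrm{dom}(\pi)$, at most $k$ have $\rho(\sigma) = {?}$, and all others have $\rho(\sigma) = u_i(|\sigma|)$.

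If $c$ exceeds all lengths, entries and values occurring in $\rho$, then safety depends only on the numbers $\min\{u_i(x), c\}$ for $x < c$. So the $u$ for which $\rho$ is safe form a clopen set, and it is decidable whether finitely many of these sets cover $\Omega^k$.

**Claim.** For all $\pi$, $u$ and $n$ there is a table $\rho$ which is safe for $(\pi,u)$ and for which $\Gamma^\rho(n)$ halts.

To see this, extend $\pi$ to a total $P$. For $\sigma \notin \mathrm{dom}(\pi)$ let
$$P(\sigma) = \begin{cases} P_0(\sigma) & \text{if no } u_i \text{ extends } \sigma; \\ a & \text{if some } u_i \text{ extends } \sigma \text{ and all such } u_i \text{ have } u_i(|\sigma|) = a \in \mathbb{N}; \\ ? & \text{otherwise.} \end{cases}$$
The third clause applies along $u_i$ only where another $u_j$ first differs from $u_i$ or where $u_i$ first takes the value $\infty$. So it applies at most $k$ times along each $u_i$, and finitely often altogether. The second clause errs at most once on any function, since after an error no $u_i$ extends the input. Thus $P$ errs and abstains only finitely often on each member of $\mathrm{REC}^Y$, and $\Gamma^P(n)$ halts. Adding the queried part of $P$ to $\pi$ gives $\rho$. This proves the claim.

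By compactness there is, for all $\pi$, $k \geq 1$ and $n$, a finite set $R(\pi,k,n)$ of tables on which $\Gamma$ halts at $n$ and which contains a safe table for every $u \in \Omega^k$. Such a set can be found by a $Y$-recursive search. Hence
$$h(n) = 1 + \max\{\Gamma^\rho(n) : \rho \in R(\pi,k,n),\ 1 \leq k \leq n,\ \mathrm{code}(\pi) \leq n\}$$
is $Y$-recursive, where the empty maximum is $0$.

Now choose $m_1 < m_2 < \cdots$ with $r(m_k) \geq 2k^2$. Starting from the empty table, step $k = 1, 2, \ldots$ makes two extensions.

1. Add values of $P_0$ until the domain contains the $k$-th string and all $f_i[m]$ with $i < k$ and $m < m_k$. Call the resulting table $\pi$.

2. Take $n_k \geq \max\{k, \mathrm{code}(\pi)\}$. Pass to a table in $R(\pi,k,n_k)$ which is safe for $(\pi,(f_0, \ldots, f_{k-1}))$.

The union $P$ of the tables is total. It satisfies $\Gamma^P(n_k) < h(n_k)$ for all $k$, so $\Gamma^P$ does not dominate $h$.

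It remains to check that $P$ is an $r$-predictor. Fix $i$. Steps $1, \ldots, i$ add a finite number $c_i$ of entries. The entries taken from $P_0$ cause finitely many errors on $f_i$ and no abstentions. The second extension of a step $k > i$ causes no error on $f_i$ and at most $k$ abstentions, all at lengths at least $m_k$. Given $m > m_1$, let $k$ be greatest with $m_k < m$. The number of abstentions on $f_i$ below $m$ is at most
$$c_i + k^2 \leq c_i + r(m)/2,$$
which is at most $r(m)$ for almost all $m$. ∎

Ordinary predictors fall under the other alternative of Theorem 3.1. For them, domination accounts for the help on every single class, and no side oracle is involved. Call a type *computable from lists* if one machine turns every array $F$ into a description of $\{F_0, F_1, \ldots\}$.

**Theorem 5.2** *If $I$ is hereditary and computable from lists, then $\mathrm{Ex}[I] \subseteq \mathrm{Ex}[\mathrm{Bound}]$. Furthermore $\mathrm{Ex}[\mathrm{Predictor}] = \mathrm{Ex}[\mathrm{Bound}]$.*

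**Proof** Let $S \in \mathrm{Ex}[I]$. Given an array $F$, list all finite variants of its rows, compute a description of that class, and pass it to the learner. By heredity this gives a machine $N$ such that $N^F$ learns $S$ whenever every $f \in S$ is a finite variant of a row of $F$. Take $N$ to be total for all oracles.

For a bound $d$ for $S$, let $\mathcal{Q}$ consist of the arrays $F$ such that, for all $e$ and $x$, $F(e,x) \leq d(x)$, and $F(e,x) = \varphi_e(x)$ whenever $\varphi_e(x)$ halts with a value at most $d(x)$. This is a nonempty $d$-bounded $\Pi^0_1$ class relative to $d$. If $F \in \mathcal{Q}$ and $\varphi_e \in S$, then $\varphi_e$ is a finite variant of $F_e$. So $N^F$ learns $S$.

Say that a pair $(m,e)$ *survives* on $f$ if some $F \in \mathcal{Q}$ has $N^F(f[n]) = e$ for all $n \geq m$. For $f \in S$ some pair survives, and every surviving pair has $\varphi_e = f$. By König's Lemma the pairs which do not survive can be enumerated uniformly from $d$ and $f$. The new learner outputs the program of the first pair not yet enumerated. It converges to a program for $f$, so $S \in \mathrm{Ex}[\mathrm{Bound}]$.

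Predictors are hereditary, and they are computable from lists: on $\sigma$, follow the first of the rows $F_0, \ldots, F_{|\sigma|}$ which extends $\sigma$, and predict $0$ if none does. Conversely, a predictor gives a bound as in [11, Theorem 4.3]. Let $g_i$ be the function obtained by continuing the $i$-th string according to the predictor. Every predicted function is some $g_i$, so $n \mapsto g_0(n) + \cdots + g_n(n)$ is a bound. ∎

Kaufmann and Stephan showed that predictors do not suffice to learn the class of all $\{0,1\}$-valued recursive functions. Since the constant $1$ is a bound, Theorem 5.2 shows that they help for no class of such functions.

## 6 Martingales

The capital of a martingale after $n$ rounds is at most $2^n$. For a nondecreasing $r : \mathbb{N} \to \mathbb{N}$, call $m$ an *$r$-martingale* for $T$ if for every $f \in T$ there is a constant $c$ with
$$m(f[n]) \geq 2^{n - r(n) - c} \quad \text{for all } n.$$

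**Theorem 6.1** *The power of $r$-martingales is given by*
$$\mathrm{Ex}[r\text{-}\mathrm{Martingale}] = \begin{cases} \mathrm{Ex} & \text{if } r \text{ is unbounded}; \\ \mathrm{Ex}[\mathrm{Predictor}] = \mathrm{Ex}[\mathrm{Bound}] & \text{if } r \text{ is bounded}. \end{cases}$$
*In the second case it contains* REC.

**Proof** Given $P : \mathbb{N}^* \to \mathbb{N} \cup \{?\}$, define a martingale as follows. At a string $\sigma$ of length $n$, stake nothing if $P(\sigma) = {?}$, and otherwise stake $(1 - 2^{-n-1})\,m(\sigma)$ on $P(\sigma)$. A correct prediction multiplies the capital by $2(1 - 2^{-n-2})$, and $\prod_n (1 - 2^{-n-2}) \geq 1/2$. An abstention leaves the capital unchanged. Finitely many errors cost a constant factor.

So for unbounded $r$ every $r$-predictor is turned uniformly into an $r$-martingale, and Theorem 5.1 gives the first case. Similarly every predictor is turned into an $r$-martingale for any $r$. This gives $\mathrm{Ex}[r\text{-}\mathrm{Martingale}] \subseteq \mathrm{Ex}[\mathrm{Predictor}]$.

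Conversely let $r$ be bounded, let $m$ be an $r$-martingale for $T$, and let $f \in T$. The ratio $m(f[n])/2^n$ never increases and has a positive lower bound. It is at least halved in every round without a positive stake on the correct value. So there are only finitely many such rounds. The stake at $\sigma$ is $m(\sigma) - \min\{m(\sigma 0), m(\sigma 1)\}$. If it is positive, predict the unique $a$ with $m(\sigma a) > m(\sigma)$, and otherwise predict $0$. This computes a predictor for $T$ uniformly from $m$. Theorem 5.2 and Fact 2.2(b) complete the proof. ∎

The choice $r(n) = \lfloor n/2 \rfloor$ recovers the result of [11] that martingales are useless for Ex.

The join theorem rests on Fact 2.1 and on the boundedness of a convergent sequence of programs. A behaviourally correct learner may output unboundedly many programs, and whether Theorem 3.1 holds for that criterion is left open.
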